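\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,bbm,enumerate}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{Spike-timing dependent plasticity can follow any flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selectron of Balduzzi and Besserve is a fast time constant limit of a spiking neuron with spike-timing dependent plasticity (STDP), and it learns by climbing a reward. This paper asks what constrains learning before the limit is taken. We prove that, on any compact set of positive weights with a fixed suprathreshold sum, \emph{every} smooth vector field is exactly the mean drift of classical STDP, up to a constant factor. The inputs that achieve this (i) have two or three spikes per synapse at standard parameters, (ii) stabilize the sum of the weights by themselves, and (iii) are independent and identically distributed on any $N-1$ of the $N$ synapses. The result holds however small the time constants are. With one spike per synapse, in contrast, learning has no interior attractor. Finally, we classify analytic learning windows: under weight normalization, an explicit two-parameter family climbs a time-integrated selectron reward, and every other window can approximate every flow.
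\end{abstract}

\section{Introduction}

A learning rule is much easier to understand once we know what it optimizes. An objective rules out cycles, singles out the likely end points of learning, and gives learning theory something to bound. Considerable effort has therefore gone into finding objectives for STDP \cite{bb,sprekeler,dexheimer}.

Balduzzi and Besserve \cite{bb} found one by sending the time constants of the Spike Response Model \cite{gerstner} and of STDP \cite{song} to zero. The resulting unit, the selectron, performs gradient ascent on a rectified margin, subject to a constraint on total synaptic weight. They suggest that STDP itself maximizes a discounted version of the same reward. We examine this by posing the inverse problem. Fix the neuron and the plasticity rule, and vary only the distribution of inputs. \emph{Which flows on the constraint surface can learning follow?}

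\paragraph{Overview.}
Section \S\ref{s:model} defines the mean drift of STDP. Our main result, in \S\ref{s:main}, is that all smooth flows occur, exactly, and that the choice between them can be hidden from every statistic involving fewer than $N$ synapses. Three synapses suffice for a periodic orbit and four for the Lorenz attractor. Section \S\ref{s:selectron} explains how this is compatible with the selectron.

One can try to restore order by restricting the inputs or by changing the rule. Section \S\ref{s:single} shows that inputs with one spike per synapse obey a real constraint: learning cannot contract volume. Section \S\ref{s:windows} determines which learning windows have a reward, and shows that all the others are universal. Limitations are discussed in \S\ref{s:discussion}. The appendices contain the proofs.

\paragraph{Related work.}
The standard theory of STDP uses linear Poisson neurons. The drift of additive STDP is then affine in the weights, and is determined by input rates and pairwise correlations \cite{kempter99,sprekeler,gilson}. It is known that this drift need not be a gradient. The closest work to ours is by Fan and Mysore \cite{fan}, who split the linearized drift into a potential part and a rotational part for general kernels. Limit cycles arise with oscillatory inputs \cite{luz}, and the analog of the perceptron convergence theorem fails for STDP \cite{legenstein}. Non-gradient and chaotic learning has been studied in networks that mix plasticity rules of opposite signs \cite{ninou}, and nonlinear Hebbian rules are known to respond to higher-order correlations \cite{ocker}. In the other direction, a simplified STDP rule has been shown to perform noisy gradient descent \cite{dexheimer}. These works analyze particular inputs, rules or approximations. To our knowledge, the range of possible drifts of a threshold neuron has not been determined before.

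The form of our main theorem is borrowed from Debreu's theorem on excess demand \cite{debreu} and from Smale's theorem that competing species can follow any dynamics on an attracting simplex \cite{smale}. Andrade, Frongillo and Piliouras \cite{andrade} proved an approximate version for learning in matrix games, where the game grows with the target. Here the neuron and the number of synapses stay fixed. The proof uses Barron's idea of building Fourier modes from half-spaces \cite{barron}.

\section{The drift of a spiking neuron}
\label{s:model}

We use the kernels of \cite[\S3]{bb}. A neuron has $N\geq2$ excitatory synapses with weights $\w\in[0,\infty)^N$. An input \emph{pattern} $\x=(\x_1,\dots,\x_N)$ assigns a finite set of spike times to each synapse. The membrane potential is
\begin{equation*}
	M_\w(t)=\sum_{j}\w_j\sum_{s\in\x_j}\epsilon(t-s),
	\quad\text{where}\quad
	\epsilon(s)=\begin{cases}
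		K\big(e^{-s/\tau_m}-e^{-s/\tau_s}\big)&\text{if }s\geq0\\
		0&\text{else},
	\end{cases}
\end{equation*}
with $K>0$ and $\tau_m>\tau_s>0$. The kernel peaks at a time $t_*$, and $\epsilon'>0$ on $[0,t_*)$.

Patterns are presented one at a time to a neuron at rest. Like the selectron, the neuron answers a pattern with at most one spike. It fires at the first time $T=T(\w,\x)$ at which $M_\w$ reaches the threshold $\vartheta>0$. Proposition~\ref{t:reset} treats the full model, in which it is free to fire again.

A \emph{window} is a function $W:\R\to\R$ that is smooth up to $0$ from either side, with $W(0)=W(0^+)$. Its jump is $J:=W(0^+)-W(0^-)$. \emph{Classical STDP} \cite{song} uses
\begin{equation}
	\label{e:stdp}
	W(s)=\begin{cases}
		\alpha_+e^{-s/\tau_+}&\text{if }s\geq0\\
		-\alpha_-e^{s/\tau_-}&\text{else},
	\end{cases}
	\qquad\alpha_\pm,\tau_\pm>0.
\end{equation}

\begin{defn}
	The \textbf{update} caused by a pattern $\x$, and the \textbf{drift} under a distribution $P$ on patterns, are
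	\begin{equation*}
		\Delta_j(\w,\x):=\sum_{s\in\x_j}W\big(T(\w,\x)-s\big)
		\quad\text{and}\quad
		F_P(\w):=\E_{\x\sim P}\big[\Delta(\w,\x)\big].
	\end{equation*}
	The update is zero if the neuron does not fire.
\end{defn}

We study the flow $\dot\w=F_P(\w)$. It describes online learning from i.i.d.\ patterns in the limit of small learning rate \cite{benaim}.

\paragraph{The constraint surface.}
Fix a total weight $\omega$ large enough that a synchronous volley, one spike on every synapse, exceeds threshold: $\omega\,\epsilon(t_*)>\vartheta$. Let $t_0\in(0,t_*)$ be the latency of the response, so that $\omega\,\epsilon(t_0)=\vartheta$. Put
\begin{equation*}
	\Sigma:=\{\w\in[0,\infty)^N:\|\w\|_1=\omega\},
\end{equation*}
and let $\Sigma^\circ$ be the part where all weights are positive. A field $G:\Sigma\to\R^N$ is \emph{tangent} if $\one^\intercal G=0$, where $\one=(1,\dots,1)$. A function on a compact set is called smooth if it extends to a $C^\infty$ function on a neighborhood. Clipping the weights to $[0,1]$ has no effect on the flow inside $(0,1)^N$, so we leave it out.

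\section{A realization theorem}
\label{s:main}

The following theorem concerns classical STDP as it stands, with no normalization, teacher, inhibition or neuromodulator.

\begin{thm}[every vector field is a drift]\label{t:main}
	Let $W$ be given by \eqref{e:stdp}, and let $m$ be the least integer with $m\alpha_->W(t_0)$. For every compact $\Omega\subset\Sigma^\circ$ there is a distribution $Q$ on trains of $m+1$ spikes with the following property. For every smooth $G:\Sigma\to\R^N$ and every sufficiently small $c>0$, there is a distribution $P$ on patterns such that
	\begin{enumerate}[\rm(i)]
		\item $F_P(\w)=c\cdot G(\w)$ for all $\w\in\Omega$;
		\item any $N-1$ of the trains $\x_1,\dots,\x_N$ are independent, each with distribution $Q$;
		\item $F_P$ is Lipschitz near $\Sigma$ and, if $G$ is tangent, there is $\gamma>0$ such that
		\begin{equation*}
			\frac{d}{dt}\big(\|\w\|_1-\omega\big)^2\leq-\gamma\cdot\big(\|\w\|_1-\omega\big)^2
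		\end{equation*}
		along the flow, whenever $\omega\w/\|\w\|_1\in\Omega$ and $\|\w\|_1$ is close enough to $\omega$.
	\end{enumerate}
\end{thm}

Few spikes are needed. If $\alpha_-\geq\alpha_+$, as in \cite{song}, then $m=1$. The simulations in \cite{bb} use $\alpha_-=0.85\alpha_+$, $\tau_+=16.8$\,ms and $t_*\approx4.62$\,ms. There $m\leq2$ always, and $m=1$ when $t_0\geq2.74$\,ms.

\begin{cor}[STDP has no objective]\label{t:cycle}
	For suitable input distributions, the flow of classical STDP has
	\begin{enumerate}[\rm(a)]
		\item an asymptotically stable equilibrium at any prescribed point of $\Sigma^\circ$;
		\item a nonconstant periodic orbit, if $N\geq3$;
		\item an invariant affine copy of the Lorenz attractor, if $N\geq4$;
		\item an invariant copy of any given smooth flow on a closed $d$-manifold, if $N\geq2d+2$.
	\end{enumerate}
	Copies are up to a constant change of speed. In case {\rm(b)}, no function of the weights increases strictly along all nonconstant trajectories, so the drift is not a gradient in any Riemannian metric.
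\end{cor}

\begin{rem}[correlations do not determine what is learned]
	The distribution $Q$ does not depend on $G$. Thus the joint statistics of all proper subsets of the synapses, taken together, put no constraint on the phase portrait in $\Omega$. The number $N-1$ is optimal: if all $N$ trains are i.i.d., the drift commutes with permutations of the synapses.
\end{rem}

\begin{rem}[the input enforces the constraint]
	By {\rm(iii)}, total weight returns to $\omega$ exponentially fast, much as in the intrinsic normalization of Poisson neurons \cite{kempter01}. Adding the regularizer of \cite{bb}, which is proportional to $(\|\w\|_1-\omega)\cdot\w$, changes nothing on $\Sigma$.
\end{rem}

\paragraph{The mechanism.}
Every synapse fires once in a volley, with a small delay proportional to $\delta a_j$. The output is then early or late according to the sign of $a^\intercal\w$. Some synapses, marked by $z_j=1$, fire again at the moment when the output would occur without the delays. This second spike is potentiated if the output is late and depressed if it is early. The remaining spikes arrive after the output and balance potentiation against depression. On $\Sigma$, Lemma~\ref{l:expand} gives
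\begin{equation}
	\label{e:mechanism}
	\Delta_j=\underbrace{d(z_j)}_{\text{independent of }\w}
	+\;J\cdot\underbrace{z_j}_{\text{eligibility}}\cdot
	\underbrace{\ind[a^\intercal\w\geq0]}_{\text{gate}}\;+\;O(\delta).
\end{equation}
Mixtures of such gates approximate any field. The work in the proof is to remove the error $O(\delta)$ exactly, while keeping all $(N-1)$-fold marginals fixed.

\paragraph{An example.}
Without those two requirements the construction is elementary. Let $A$ be a matrix with entries in $[-1,1]$ and rows $A_j$. Choose $j$ uniformly from $\{1,\dots,N\}$ and $b$ uniformly from $[-1,1]$. Let $z$ be the basis vector $e_j$, and let $a=\frac12(b\one+A_j)$. Given $j$, the gate opens with probability $\frac12(1+(A\w)_j/\omega)$, so on $\Sigma$
\begin{equation*}
	F_P(\w)=\text{const}\cdot\one+\frac{\alpha_++\alpha_-}{2N\omega}\cdot A\w+O(\delta).
\end{equation*}
For $N=3$ and $(A\w)_j=\w_{j+1}-\w_{j-1}$, with indices modulo 3, the middle term is a rotation about the center of $\Sigma$.

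\paragraph{Refractoriness.}
After an output spike, the full model of \cite[\S3]{bb} adds $\eta(t-T)$ to the potential, where $\eta(s)=\vartheta[K_1e^{-s/\tau_m}-K_2(e^{-s/\tau_m}-e^{-s/\tau_s})]$. Let this neuron fire whenever its potential reaches $\vartheta$ from below.

\begin{prop}[the full Spike Response Model]\label{t:reset}
	Suppose that $\alpha_-<\alpha_++2W(t_0)$, and that $K_1>0$ or $K_1=K_2=0$. Then the patterns in Theorem~\ref{t:main} can be chosen so that the full model fires exactly once per pattern for all $\w$ near $\Sigma$. The theorem therefore holds for that model too.
\end{prop}

The simulation parameters of \cite{bb} satisfy these hypotheses.

\section{Relation to the selectron}
\label{s:selectron}

An unsupervised selectron receives a binary vector $u$ and makes an update proportional to $u\cdot\ind[u^\intercal\w>\vartheta]$. This is the gradient of the reward $(u^\intercal\w-\vartheta)_+$. It is a gradient because one vector plays two roles: $u$ decides whether the gate opens, and $u$ is the direction of the update. Equation \eqref{e:mechanism} has the same shape, but spike timing assigns the two roles to vectors $a$ and $z$ that can be chosen separately.

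The last part of \cite[Theorem 2]{bb} describes STDP as gradient ascent on what, in our notation, is $\w^\intercal\Delta$. This is correct when output spike times are held fixed. Allowing them to move gives, wherever the derivatives exist,
\begin{equation}
	\label{e:extra}
	\nabla\big(\w^\intercal\Delta\big)=\Delta+
	\underbrace{\Big(\sum_j\w_j\sum_{s\in\x_j}W'(T-s)\Big)\cdot\nabla T}_{\text{effect of moving the output spike}}.
\end{equation}
Corollary~\ref{t:cycle} shows that no other choice of reward can account for the second term.

\begin{rem}[the fast time constant limit is not uniform]
	Multiply $\tau_m,\tau_s,\tau_\pm$ and all input spike times by the same factor. Then $T$ is multiplied by that factor and $\Delta$ is unchanged. So the drift in Theorem~\ref{t:main} remains $cG$ as the time constants tend to zero. Meanwhile each pattern shrinks into a single time bin, where a selectron would see the constant input $u=\one$. The selectron describes the limit for a fixed input, but it does not approximate STDP uniformly over inputs.
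\end{rem}

\section{A constraint on single-spike inputs}
\label{s:single}

Latency codes, in which each synapse fires at most once per pattern, are a common setting for STDP \cite{guyonneau,masquelier}. For these inputs some of the selectron's structure survives. Its reward is convex, so the Jacobian of its drift is positive semidefinite. Classical STDP keeps the sign of the diagonal.

\begin{thm}[single spikes cannot contract volume]\label{t:single}
	Let $W$ be given by \eqref{e:stdp}, and suppose that under $P$ each synapse fires at most once. Then the $j^{th}$ component of $F_P$ is nondecreasing in $\w_j$. Consequently, if $F_P$ is locally Lipschitz on an open set $U\subset(0,\infty)^N$, then $U$ contains no nonempty compact asymptotically stable invariant set.
\end{thm}

This agrees with the familiar tendency of additive STDP to push weights to their bounds \cite{song,gutig}, and it makes no assumption on the correlations between inputs. Comparing with Corollary~\ref{t:cycle}(a) shows that two spikes per synapse, which suffice in Theorem~\ref{t:main} when $\alpha_->W(t_0)$, cannot be reduced to one.

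\section{A classification of learning windows}
\label{s:windows}

Theorem~\ref{t:main} exploits the jump of the classical window at zero. It is natural to hope that a continuous window would behave better. We now show that this is almost never so.

A general window may only potentiate, so in this section we impose $\|\w\|_1=\omega$ by subtractive normalization \cite{miller}. The flow is $\dot\w=\Pi F_P(\w)$, where $\Pi$ is the orthogonal projection onto $\one^\perp$.

\begin{defn}
	Let $s_0$ denote the time of the first spike in a pattern. The pattern is \textbf{prompt} if $T(\w,\x)<s_0+t_*$ for all $\w\in\Sigma$. A window is \textbf{matched} if, for some constants $c_0,c_1$,
	\begin{equation*}
		W(s)=c_0-c_1\int_0^s\epsilon(t)\,dt\quad\text{for all }s\in\R.
	\end{equation*}
\end{defn}

On a prompt pattern the potential rises monotonically to threshold, so the output spike never vanishes or jumps as the weights change.

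\begin{thm}[a window has a reward or is universal]\label{t:windows}
	Let $W$ be a window that is real-analytic away from $0$.
	\begin{enumerate}[\rm(a)]
		\item If $W$ is matched, then $\Delta(\w,\x)=\nabla_\w R(\w,\x)$ on $\Sigma^\circ$ for every prompt pattern, where
		\begin{equation*}
			R(\w,\x)=c_1\int_{s_0}^{s_0+t_*}
			\underbrace{\big(M_\w(t)-\vartheta\big)_+}_{\text{selectron reward}}dt
			\;+\;\underbrace{\sum_j\w_j\sum_{s\in\x_j}W(s_0+t_*-s)}_{\text{linear in }\w}.
		\end{equation*}
		\item Suppose $W$ is not matched. For every compact $\Omega\subset\Sigma^\circ$, smooth tangent field $G$, integer $n\geq0$ and $\kappa>0$, there are $c>0$ and a distribution $P$ on prompt patterns, with at most three spikes per synapse, such that
		\begin{equation*}
			\big\|c^{-1}\Pi F_P-G\big\|_{C^n(\Omega)}<\kappa.
		\end{equation*}
		If $J\neq0$, the error can be made zero. If $W'$ is not a multiple of $\epsilon$ on $\R\setminus\{0\}$, the approximation can be achieved with finitely many patterns.
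	\end{enumerate}
\end{thm}

Matched windows are special because the bracket in \eqref{e:extra} becomes $-c_1M_\w(T)=-c_1\vartheta$, so the extra term is itself a gradient. Note that the window must follow the \emph{integral} of the postsynaptic potential. By comparison, maximizing the likelihood of prescribed spike times in a stochastic neuron gives potentiation that follows the potential itself \cite{pfister}.

\begin{rem}[no decaying window has a reward]
	A matched window that tends to zero at both $\pm\infty$ is identically zero. Hyperbolic limit cycles persist under $C^1$-small perturbations. Hence for $N\geq3$, every nonzero decaying window that is analytic away from $0$ has an attracting limit cycle under some input distribution. For classical STDP, and for all such continuous windows, a finite list of patterns suffices.
\end{rem}

\section{Discussion}
\label{s:discussion}

The selectron's reward depends on discarding the timing of spikes within a bin. Once timing is restored, classical STDP can follow any flow on the constraint surface. A theorem saying that STDP converges, or optimizes something, must therefore restrict the inputs or change the model. Knowing the rates and pairwise correlations is not enough in general. Theorems~\ref{t:single} and~\ref{t:windows}(a) identify two settings where structure remains: latency codes and matched windows.

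Our results describe what the model permits, and we do not claim that cortical inputs resemble ours. The patterns are precisely timed, the neuron is noiseless, and the speed $c$ supplied by the proof is at best exponentially small in $N$. The example in \S\ref{s:main} shows that linear fields can be approximated at a much higher speed when independence is not required. The best tradeoff between speed, timing precision and independence remains open, as does the extension to weight-dependent STDP \cite{gutig}.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\noindent{\Large\textbf{Appendices}}

\section{Proof of Theorem~\ref{t:main}}
\label{a:main}

We first compute the update for a family of patterns, and then its mean under independent inputs. The main step is to find a perturbation of the input distribution that has zero marginals and adds a prescribed field to the drift. Until the final proof, $W$ is any window with $J\neq0$.

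Fix an integer $m\geq1$, a delay $L>0$, a probability $q\in(0,1)$ and a compact set $\Omega\subset\Sigma^\circ$. Constants $C$ may depend on these, on the neuron and on $W$. They never depend on the jitter $\delta$ or on the target field.

Let $\epsilon^{-1}$ be the inverse of $\epsilon$ on $[0,t_*]$, and put $\ell(v):=\epsilon^{-1}(\epsilon(t_0)-v)$. This function is smooth near $0$, with $\ell(0)=t_0$. For $a\in[-1,1]^N$ and $z\in\{0,1\}^N$, let $\x_\delta(a,z)$ be the pattern in which synapse $j$ fires at the $m+1$ times
\begin{equation*}
	-\ell(\delta a_j),\qquad(1-z_j)L,\qquad rL\quad(2\leq r\leq m).
\end{equation*}
Let $S:=\Sigma/\omega$ be the unit simplex. We describe weights near $\Sigma$ by coordinates $(p,\lambda)\in S\times[-\frac12,\frac12]$, where
\begin{equation}
	\label{e:coords}
	p=\frac{\w}{\|\w\|_1}
	\quad\text{and}\quad
	\frac{\vartheta}{\|\w\|_1}=\epsilon(t_0)-\delta\lambda.
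\end{equation}
Thus $\Sigma$ is the set $\lambda=0$.

\begin{lem}[update for a jittered volley]\label{l:expand}
	There is $\delta_0>0$ such that, for $0<\delta\leq\delta_0$, the patterns $\x_\delta(a,z)$ are prompt, $|T|\leq C\delta$, and
	\begin{equation*}
		\Delta_j\big(\w,\x_\delta(a,z)\big)=d(z_j)+J\cdot z_j\cdot\ind[a^\intercal p\geq\lambda]+\delta\cdot\rho^\pm_j(p,\lambda,a,z,\delta).
	\end{equation*}
	The sign is $+$ if $a^\intercal p\geq\lambda$ and $-$ otherwise. For each $z$, both $\rho^+$ and $\rho^-$ are smooth on all of $S\times[-\frac12,\frac12]\times[-1,1]^N\times[0,\delta_0]$. The constant term is
	\begin{equation*}
		d(z_j)=W(t_0)+z_jW(0^-)+(1-z_j)W(-L)+\sum_{r=2}^mW(-rL).
	\end{equation*}
\end{lem}

\begin{proof}
	Choose $t_1\in(0,L)$ with $2t_1<\min(t_0,t_*-t_0)$. For small $\delta$ we have $|\ell(\delta a_j)-t_0|<t_1$. Then $M_\w$ is nondecreasing on $(-\infty,t_1]$ and strictly increasing on $[-t_1,t_1]$.

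	Let $\tilde\epsilon(t)=K(e^{-t/\tau_m}-e^{-t/\tau_s})$ for all real $t$. Consider the two equations
	\begin{align*}
		\sum_jp_j\,\epsilon\big(t+\ell(\delta a_j)\big)&=\epsilon(t_0)-\delta\lambda,\tag{$-$}\\
		\sum_jp_j\,\epsilon\big(t+\ell(\delta a_j)\big)+(z^\intercal p)\,\tilde\epsilon(t)&=\epsilon(t_0)-\delta\lambda.\tag{$+$}
	\end{align*}
	Both left sides are smooth, with positive $t$-derivative, on $[-t_1,t_1]$. At $\delta=0$ both equations are solved by $t=0$. By the implicit function theorem and compactness, for small $\delta$ they have unique solutions $T_\pm\in(-t_1,t_1)$. These are smooth in $(p,\lambda,a,\delta)$ and vanish at $\delta=0$.

	At $t=0$ both left sides equal $\epsilon(t_0)-\delta\,a^\intercal p$. So $T_+\geq0$ if $a^\intercal p\geq\lambda$, and $T_-<0$ otherwise. The equation $M_\w(t)=\vartheta$ coincides with $(+)$ on $[0,t_1]$ and with $(-)$ on $[-t_1,0]$. Hence $T=T_+$ in the first case and $T=T_-$ in the second. In particular $|T|\leq C\delta$, and $T-s_0<t_0+2t_1<t_*$.

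	Let $W_\pm$ be smooth extensions across $0$ of the two halves of $W$. In the respective cases,
	\begin{equation*}
		\Delta_j=W\big(T_\pm+\ell(\delta a_j)\big)+z_jW_\pm(T_\pm)+(1-z_j)W(T_\pm-L)+\sum_{r=2}^mW(T_\pm-rL).
	\end{equation*}
	Both expressions are smooth on the whole parameter set. At $\delta=0$ they equal $d(z_j)+Jz_j$ and $d(z_j)$. A smooth function that vanishes at $\delta=0$ is $\delta$ times a smooth function, which defines $\rho^\pm$.
\end{proof}

Let $\varphi$ be a smooth, even probability density that is positive on $(-1,1)$ and zero elsewhere. Let $P_0$ be the distribution under which all $a_j$ and $z_j$ are independent, $a_j$ has density $\varphi$, and $z_j=1$ with probability $q$. The spike trains are then i.i.d., and we call their distribution $Q$. Put $\varphi_0:=\min_{|a|\leq3/4}\varphi(a)>0$.

\begin{lem}[independent inputs]\label{l:base}
	Under $P_0$, the variable $a^\intercal p$ has a density that is at most $C$ everywhere and at least $1/C$ on $[-\frac12,\frac12]$, for all $p\in S$. Moreover,
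	\begin{equation*}
		F_{P_0}(\omega p)=\mu\one+\delta B_\delta(p),
		\quad\text{where}\quad\mu:=q\,d(1)+(1-q)\,d(0)+\frac{qJ}{2},
	\end{equation*}
	and for each $n$ the norm $\|B_\delta\|_{C^n(S)}$ is bounded uniformly in $\delta$.
\end{lem}

\begin{proof}
	Substitute $a=v+(u-v^\intercal p)\one$, where $v\in\R^{N-1}\times\{0\}$ and $u\in\R$. The Jacobian is $1$, and $a^\intercal p=u$. So $a^\intercal p$ has density $u\mapsto\int\prod_j\varphi(a_j)\,dv$. The integrand is bounded and vanishes unless $\|v\|_\infty\leq2$. It is at least $\varphi_0^N$ when $\|v\|_\infty\leq\frac18$ and $|u|\leq\frac12$. This gives both bounds.

	By symmetry, $a^\intercal p\geq0$ with probability $\frac12$. So the first two terms in Lemma~\ref{l:expand} have mean $\mu$. In the new variables, $B_\delta(p)$ is an average over $z$ of the integrals of $\rho^\pm\prod_j\varphi(a_j)$ over the regions $\pm u\geq0$. These regions do not depend on $p$. The integrands are smooth in $(p,u,v,\delta)$ with bounded support, so we may differentiate under the integral.
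\end{proof}

\begin{lem}[exact synthesis with zero marginals]\label{l:synth}
	For all sufficiently small $\delta$ and every smooth $V:S\to\R^N$, there are measurable functions $h_1,\dots,h_N:\R^N\to\R$, supported in $[-\frac34,\frac34]^N$, such that
	\begin{enumerate}[\rm(1)]
		\item $\int h_j(a)\,da_l=0$ for all $j,l$ and all values of the other coordinates;
		\item $\|h_j\|_\infty\leq C\|V\|_{C^{2N+1}(S)}$;
		\item $\sum_j\int h_j(a)\cdot\Delta\big(\omega p,\x_\delta(a,e_j)\big)\,da=V(p)$ whenever $\omega p\in\Omega$.
	\end{enumerate}
\end{lem}

\begin{proof}
	\emph{Step 1: one Fourier mode.}
	For $\xi\in\mathbb{Z}^{N-1}\times\{0\}$, put $\langle\xi\rangle:=1+\|\xi\|_\infty$ and $k:=4\langle\xi\rangle$. Let $\psi(y):=\mathrm{sign}(y)\cdot\ind[|y|\leq1]$. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac14,\frac14]$. Define
	\begin{equation*}
		\beta_k(b):=-\frac{d}{db}\Big(\chi(b)e^{-\ii kb}\Big)
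		\quad\text{and}\quad
		H_\xi(a):=\int\beta_k(b)\prod_{l=1}^Nk\,\psi\big(k(a_l-b)-\xi_l\big)\,db.
	\end{equation*}
	The integrand vanishes unless $|b|\leq\frac12$ and $|a_l-b|\leq\frac14$ for all $l$. So $H_\xi$ is supported in $[-\frac34,\frac34]^N$. It has property (1) because $\int\psi=0$. Also
	\begin{equation}
		\label{e:sup}
		\|H_\xi\|_\infty\leq k^N\|\beta_k\|_{L^1}\leq C\langle\xi\rangle^{N+1}.
	\end{equation}
	For bounded measurable $f$, a change of variables gives
	\begin{equation}
		\label{e:test}
		\int H_\xi f\,da=\int\prod_l\psi(y_l)\left[\int\beta_k(b)f(b\one+v)\,db\right]dy,
		\quad\text{where }v:=\frac{\xi+y}{k}.
	\end{equation}
	Here $\|v\|_\infty\leq\frac14$. Write $\theta:=v^\intercal p$, so that $|\theta|\leq\frac14$ and $(b\one+v)^\intercal p=b+\theta$. For $f(a)=\ind[a^\intercal p\geq0]$, the inner integral is
	\begin{equation*}
		\int_{-\theta}^\infty\beta_k(b)\,db=e^{\ii k\theta}=e^{\ii\xi^\intercal p}e^{\ii y^\intercal p}.
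	\end{equation*}
	Therefore
	\begin{equation*}
		\int H_\xi(a)\,\ind[a^\intercal p\geq0]\,da=e^{\ii\xi^\intercal p}\,\Psi(p),
		\quad\text{where}\quad
		\Psi(p):=\prod_{l=1}^N\frac{2\ii(1-\cos p_l)}{p_l}.
	\end{equation*}
	The factor $\Psi$ does not depend on $\xi$, and it has no zeros in the interior of $S$.

	\emph{Step 2: the remainder is small uniformly in the frequency.}
	Set $\lambda=0$ and $z=e_j$, and abbreviate the remainder in Lemma~\ref{l:expand} to $\rho^\pm(p,a)$. Apply \eqref{e:test} to $f=\rho^+\cdot\ind[a^\intercal p\geq0]$, and substitute $b=u-\theta$. Put
	\begin{equation*}
		f_1(u,p):=\chi(u-\theta)\,\rho^+\big(p,(u-\theta)\one+v\big),
	\end{equation*}
	and define $f_2$ in the same way with $\chi'$ in place of $\chi$. Integrating by parts, the inner integral is
	\begin{equation*}
		e^{\ii k\theta}\int_0^\infty e^{-\ii ku}\big(\ii kf_1-f_2\big)\,du
		=e^{\ii\xi^\intercal p}e^{\ii y^\intercal p}\left[f_1(0,p)+\int_0^\infty e^{-\ii ku}\big(\partial_uf_1-f_2\big)\,du\right].
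	\end{equation*}
	The functions $f_1$ and $f_2$ vanish for $|u|\geq\frac34$. They depend on $\xi$ and $y$ only through the bounded vector $v$. So every $p$-derivative of the square bracket is bounded uniformly in $\xi$, $y$ and $\delta$. The same computation on the half-line $u<0$ handles $\rho^-$.

	The constant term in Lemma~\ref{l:expand} contributes nothing, since $\int H_\xi=0$. Altogether,
	\begin{equation}
		\label{e:mode}
		\int H_\xi(a)\,\Delta\big(\omega p,\x_\delta(a,e_j)\big)\,da
		=e^{\ii\xi^\intercal p}\Big(J\Psi(p)\,e_j+\delta E_{\xi j}(p)\Big),
	\end{equation}
	where $\|E_{\xi j}\|_{C^{2N+1}(S)}\leq C$ for all $\xi$, $j$ and $\delta\leq\delta_0$.

	\emph{Step 3: inversion.}
	Use $(p_1,\dots,p_{N-1})$ to regard $S$ as a subset of the torus $(\R/2\pi\mathbb{Z})^{N-1}$. Let $\mathcal{A}$ be the Banach space of $\mathbb{C}^N$-valued functions $U=\sum_{\xi,j}\widehat U_j(\xi)e^{\ii\xi^\intercal p}e_j$ on the torus with
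	\begin{equation*}
		\|U\|_{\mathcal{A}}:=\sum_{\xi,j}\langle\xi\rangle^{N+1}\big|\widehat U_j(\xi)\big|<\infty.
	\end{equation*}
	We need two properties of this norm. First, $|\widehat U_j(\xi)|\leq C\langle\xi\rangle^{-2N-1}\|U\|_{C^{2N+1}}$ and $\sum_\xi\langle\xi\rangle^{-N}<\infty$, so $\|U\|_{\mathcal{A}}\leq C\|U\|_{C^{2N+1}}$. Second, $\langle\xi+\xi'\rangle\leq\langle\xi\rangle\langle\xi'\rangle$, so $\|e^{\ii\xi^\intercal p}U\|_{\mathcal{A}}\leq\langle\xi\rangle^{N+1}\|U\|_{\mathcal{A}}$.

	Let $\zeta$ be a smooth cutoff, supported in the interior of $S$ and equal to $1$ on $\Omega/\omega$. Then $\zeta/(J\Psi)$ extends by zero to a smooth function on the torus. By the two properties and the bound on $E_{\xi j}$, the operator
	\begin{equation*}
		\mathcal{T}U:=\sum_{\xi,j}\widehat U_j(\xi)\,e^{\ii\xi^\intercal p}\cdot\frac{\zeta E_{\xi j}}{J\Psi}
	\end{equation*}
	has norm at most $C$ on $\mathcal{A}$. When $C\delta\leq\frac12$, the Neumann series gives $U\in\mathcal{A}$ with
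	\begin{equation*}
		U+\delta\,\mathcal{T}U=\frac{\zeta V}{J\Psi}
		\quad\text{and}\quad
		\|U\|_{\mathcal{A}}\leq C\|V\|_{C^{2N+1}(S)}.
	\end{equation*}
	Put $h_j:=\sum_\xi\widehat U_j(\xi)H_\xi$. By \eqref{e:sup} the series converges uniformly, and (1) and (2) hold. By \eqref{e:mode}, wherever $\zeta=1$ the left side of (3) equals $J\Psi\cdot(U+\delta\,\mathcal{T}U)=V$. Since $\Delta$ and $V$ are real, we may replace each $h_j$ by its real part.
\end{proof}

\begin{lem}[windows with a jump]\label{l:jump}
	For all sufficiently small $\delta$ the following holds. For every smooth $G:\Sigma\to\R^N$ and every sufficiently small $c>0$, there is a distribution $P$ of $(a,z)$ such that $\frac12P_0\leq P\leq\frac32P_0$, any $N-1$ trains are i.i.d.\ with distribution $Q$, and $F_P=\mu\one+cG$ on $\Omega$.
\end{lem}

\begin{proof}
	Apply Lemma~\ref{l:synth} to $V(p)=cG(\omega p)-\delta B_\delta(p)$. Add $h_j(a)$ to the density of $P_0$ at $(a,e_j)$, for each $j$, and call the result $P$. On the support of $h_j$, the density of $P_0$ is at least $q(1-q)^{N-1}\varphi_0^N$. By (2) and Lemma~\ref{l:base},
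	\begin{equation*}
		\|h_j\|_\infty\leq C\big(\delta+c\|G\|_{C^{2N+1}}\big).
	\end{equation*}
	Choosing first $\delta$, independently of $G$, and then $c$, we obtain $\frac12P_0\leq P\leq\frac32P_0$. By (1), integrating out any one synapse removes the perturbation. So $P$ is a probability distribution with the same $(N-1)$-fold marginals as $P_0$. By (3), on $\Omega$ we have $F_P=\mu\one+\delta B_\delta+V=\mu\one+cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
	For classical STDP, $J=\alpha_++\alpha_->0$ and
	\begin{equation*}
		\mu=W(t_0)+\frac q2(\alpha_+-\alpha_-)-\alpha_-\Big((1-q)e^{-L/\tau_-}+\sum_{r=2}^me^{-rL/\tau_-}\Big).
	\end{equation*}
	As $L\to0$ this tends to $W(t_0)-m\alpha_-+qJ/2$. As $L\to\infty$ it tends to $W(t_0)+\frac q2(\alpha_+-\alpha_-)$. For small $q$ the first limit is negative and the second is positive. We can therefore fix $q$ and $L$ with $\mu=0$. Lemma~\ref{l:jump} then gives (i) and (ii).

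	We turn to (iii). The gates at $(p,\lambda)$ and $(p',\lambda')$ can differ only if $|a^\intercal p-\lambda|\leq D$, where $D:=\|p-p'\|_1+|\lambda-\lambda'|$. By Lemma~\ref{l:base} and $P\leq\frac32P_0$, this event has probability at most $CD$. The updates are bounded, and off this event they differ by at most $CD$. So $F_P$ is Lipschitz in $(p,\lambda)$, and hence in $\w$.

	Now let $G$ be tangent and $\omega p\in\Omega$, so that $\one^\intercal F_P(p,0)=0$. For $0<\lambda\leq\frac12$, let $\mathcal{E}$ be the event $0\leq a^\intercal p<\lambda$. Lemma~\ref{l:expand} gives
	\begin{equation*}
		\one^\intercal\big(\Delta(p,\lambda)-\Delta(p,0)\big)\leq-J\|z\|_1\ind_{\mathcal{E}}+C\delta\big(\lambda+\ind_{\mathcal{E}}\big).
	\end{equation*}
	By Lemma~\ref{l:base}, $\E_P[\|z\|_1\ind_{\mathcal{E}}]\geq\frac12Nq\,P_0(\mathcal{E})\geq\lambda/C$ and $P(\mathcal{E})\leq C\lambda$. So $\one^\intercal F_P(p,\lambda)\leq-\lambda/C$, provided $\delta$ was chosen small enough; this condition does not involve $G$. For $\lambda<0$, the same argument with the event $\lambda\leq a^\intercal p<0$ gives $\one^\intercal F_P(p,\lambda)\geq|\lambda|/C$. Finally, \eqref{e:coords} says that
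	\begin{equation*}
		\lambda=\frac{\vartheta}{\delta\,\omega\|\w\|_1}\big(\|\w\|_1-\omega\big).
	\end{equation*}
	Since $\frac{d}{dt}\|\w\|_1=\one^\intercal F_P$, the inequality in (iii) follows.
\end{proof}

\section{Proofs of Corollary~\ref{t:cycle} and Proposition~\ref{t:reset}}

\begin{proof}[Proof of Corollary~\ref{t:cycle}]
	Let $\Omega$ be a closed ball in $\Sigma^\circ$ with center $\w^*$. It has dimension $N-1$.

	For (a), take $G(\w)=\w^*-\w$ and write $r=\|\w\|_1-\omega$. By (i) and the Lipschitz property, $F_P(\w)=c(\w^*-\w)+O(|r|)$ near $\w^*$. By (iii), for any $B>0$,
	\begin{equation*}
		\frac{d}{dt}\Big(\|\w-\w^*\|_2^2+Br^2\Big)\leq-2c\|\w-\w^*\|_2^2+O\big(|r|\cdot\|\w-\w^*\|_2\big)-B\gamma r^2.
	\end{equation*}
	For large $B$ the right side is at most $-c\|\w-\w^*\|_2^2$, so $\w^*$ is asymptotically stable.

	For (b), let $G$ be a rotation in a plane through $\w^*$. For (c), map a ball containing the Lorenz attractor affinely into $\Omega$, and extend the transported field to a tangent field on $\Sigma$. For (d), embed the manifold in $\Omega$ by Whitney's theorem and extend its vector field in the same way. The last assertion holds because a function cannot increase strictly around a closed orbit.
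\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:reset}]
	We first check that $0<m\alpha_--W(t_0)<J/2$. The left inequality defines $m$. For $m=1$ the right inequality is the hypothesis. For $m\geq2$, minimality of $m$ gives $m\alpha_--W(t_0)\leq\alpha_-\leq W(t_0)<\alpha_+$, and $\alpha_-<\alpha_+$ implies $\alpha_-<J/2$.

	It follows that $\lim_{L\to0}\mu$ changes sign as $q$ ranges over $(0,1)$. So for every small $L$ there is $q\in(0,1)$ with $\mu=0$. Take $L$ so small that $t_0+2mL<t_*$ and $\eta\geq0$ on $[0,2mL]$, and then take $\delta$ small.

	On $(T,mL]$ the sum of the postsynaptic potentials is strictly increasing and $\eta(t-T)\geq0$. So the potential stays above $\vartheta$ there. No input arrives after $mL$. From then on the potential is a nonzero linear combination of $e^{-t/\tau_m}$ and $e^{-t/\tau_s}$, which has at most one critical point and tends to zero. Falling below $\vartheta$ and returning to it would require both a local minimum and a local maximum. Hence there is no second spike.
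\end{proof}

\section{Proof of Theorem~\ref{t:single}}

The second half of the proof is the volume argument familiar from evolutionary game theory \cite{hofbauer}.

\begin{proof}
	Fix a pattern and all weights except $\w_j$. If synapse $j$ is silent, then $\Delta_j=0$. Otherwise let $s$ be its spike time. Since $\epsilon(0)=0$, the potential on $(-\infty,s]$ does not depend on $\w_j$. If it reaches threshold there, then $T$ and $\Delta_j$ do not depend on $\w_j$ either. If not, then $T\in(s,\infty]$ for every $\w_j$, where $T=\infty$ means no spike, and $T$ is nonincreasing in $\w_j$. So $\Delta_j=\alpha_+e^{-(T-s)/\tau_+}$ is nondecreasing in $\w_j$. Averaging over patterns proves the first claim.

	Suppose $A\subset U$ is nonempty, compact, invariant and asymptotically stable. Write $A_\kappa$ for its $\kappa$-neighborhood. Choose a compact neighborhood $V$ of $A$ that lies in its basin and whose forward orbit stays in a compact subset of $U$. By stability and compactness, $V$ is attracted uniformly. So for each $\kappa>0$ there is a time $t$ at which the flow maps $V$ into $A_\kappa$.

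	Mollify $F_P$. The resulting smooth fields have nonnegative divergence, by the first claim. By Gronwall's inequality, their flows converge uniformly on $V\times[0,t]$ to the flow of $F_P$. One of them therefore maps $V$ into $A_{2\kappa}$, and Liouville's formula gives $\mathrm{vol}(V)\leq\mathrm{vol}(A_{2\kappa})$. Letting $\kappa\to0$ yields $\mathrm{vol}(V)\leq\mathrm{vol}(A)$. This is impossible, because $V\setminus A$ contains a nonempty open set.
\end{proof}

\section{Proof of Theorem~\ref{t:windows}}

For windows without a jump we need a different construction. We start from patterns whose output time does not depend on $\w\in\Sigma$, and perturb them.

Describe a spike train by its \emph{lags} $s_1,\dots,s_r$, meaning that it fires at times $-s_1,\dots,-s_r$. Call a train \emph{balanced} if $r\leq3$, the lags are distinct, nonzero and at most $t_0$, and $\sum_l\epsilon(s_l)=\epsilon(t_0)$. To a balanced train we attach the two numbers
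\begin{equation*}
	y:=\sum_l\epsilon'(s_l)>0\quad\text{and}\quad g:=\sum_lW'(s_l).
\end{equation*}

\begin{lem}[windows with constant $g$]\label{l:cauchy}
	If $g$ takes the same value on all balanced trains, then $W'$ is a multiple of $\epsilon$ on $\R\setminus\{0\}$.
\end{lem}

\begin{proof}
	For $s<0$, the trains $(t_0)$ and $(t_0,s)$ are both balanced, so $W'(s)=0$.

	Describe positive lags by their values $v_l=\epsilon(s_l)$, and put $\phi:=W'\circ\epsilon^{-1}$. Compare the trains with values $(v_1,v_2,v_3)$ and $(v_1+v_2,v_3)$. This gives $\phi(v_1+v_2)=\phi(v_1)+\phi(v_2)$ for a dense set of $v_1,v_2>0$ with $v_1+v_2<\epsilon(t_0)$, and hence for all of them by continuity. A continuous solution of this Cauchy equation is linear. So $W'$ is a multiple of $\epsilon$ on $(0,t_0)$, and by analyticity on $(0,\infty)$.
\end{proof}

Fix $n$, and let $X$ be the Banach space of $C^n$ tangent fields on $\Sigma$. Consider the prompt patterns with at most three spikes per synapse for which $\Delta(\cdot,\x)$ is smooth on $\Sigma$. Let $\mathcal{C}\subset X$ be the closed convex cone generated by the corresponding fields $\Pi\Delta(\cdot,\x)$. Then $\cL:=\mathcal{C}\cap(-\mathcal{C})$ is a closed linear subspace.

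\begin{lem}[rational fields]\label{l:rational}
	Suppose $g$ is not constant on balanced trains. Then $\cL$ contains all constant tangent fields. Moreover, assign any balanced train to each synapse, and collect their numbers in vectors $\mathbf{y},\mathbf{g}\in\R^N$. Then
	\begin{equation}
		\label{e:rational}
		\frac{b^\intercal\w}{\mathbf{y}^\intercal\w}\cdot\Pi\mathbf{g}\in\cL\quad\text{for all }b\in\R^N.
	\end{equation}
\end{lem}

\begin{proof}
	Let $\x^0$ be the pattern formed by these trains. For every $\w\in\Sigma$ we have $M_\w(0)=\omega\,\epsilon(t_0)=\vartheta$ and $M_\w'(0)=\mathbf{y}^\intercal\w>0$. Also $M_\w$ is nondecreasing up to time $t_*-t_0$. So $T=0$, and $\Delta(\cdot,\x^0)$ is a constant vector $D$. Permuting the trains permutes the entries of $D$. The sum of all these permuted vectors is a multiple of $\one$, which $\Pi$ sends to zero. Hence $-\Pi D\in\mathcal{C}$.

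	Let $\x^\sigma$ be obtained from $\x^0$ by delaying train $j$ by $\sigma b_j/\mathbf{y}_j$. No lag is zero, so the implicit function theorem applies at $t=0$. For small $|\sigma|$ the pattern is prompt, and $T$ and $\Delta$ are smooth in $(\w,\sigma)$. Differentiating $M_\w(T)=\vartheta$ at $\sigma=0$ gives
	\begin{equation*}
		\partial_\sigma T=\frac{b^\intercal\w}{\mathbf{y}^\intercal\w}
		\quad\text{and so}\quad
		\partial_\sigma\Delta_j=\mathbf{g}_j\left(\frac{b^\intercal\w}{\mathbf{y}^\intercal\w}-\frac{b_j}{\mathbf{y}_j}\right).
	\end{equation*}
	The fields $\big(\Pi\Delta(\cdot,\x^\sigma)-\Pi D\big)/|\sigma|$ lie in $\mathcal{C}$. Letting $\sigma\to0$ from either side shows that $\Pi\,\partial_\sigma\Delta\in\cL$.

	Some balanced train has $g\neq0$. Giving it to every synapse yields $\Pi\,\partial_\sigma\Delta=-(g/y)\,\Pi b$. So $\cL$ contains all constant tangent fields. For a general assignment, subtracting the constant part of $\Pi\,\partial_\sigma\Delta$ gives \eqref{e:rational}.
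\end{proof}

\begin{lem}[density]\label{l:dense}
	If $g$ is not constant on balanced trains, then $\cL=X$.
\end{lem}

\begin{proof}
	Polynomial tangent fields are dense in $X$, so it is enough to show that they lie in $\cL$.

	Balanced trains with three positive lags are parametrized by the open triangle
	\begin{equation*}
		\Theta:=\{0<v_1<v_2<v_3,\;v_1+v_2+v_3=\epsilon(t_0)\},
	\end{equation*}
	on which $y$ and $g$ are analytic. The function $y$ is not constant on $\Theta$. If it were, $f:=\epsilon'\circ\epsilon^{-1}$ would satisfy $f'(v_1)=f'(v_2)$ on an open set of pairs, and so would be affine. Then $\epsilon'=A+B\epsilon$ on an interval for constants $A,B$, which forces $B=-1/\tau_m=-1/\tau_s$, a contradiction.

	\emph{Case 1: $g$ is not constant on $\Theta$.}
	By analyticity there is a point of $\Theta$ where neither $dy$ nor $dg$ vanishes. Choose a line through it along which both derivatives are nonzero, and parametrize the line by $y$. We obtain balanced trains with $(y,g)=(y_0+r,\Gamma(r))$ for all small $r$, where $\Gamma$ is smooth and $\Gamma'(0)\neq0$. Given $a\in\R^N$ and small $\sigma$, assign the train with $r=\sigma a_j$ to synapse $j$. By \eqref{e:rational},
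	\begin{equation*}
		\frac{b^\intercal\w}{y_0\omega+\sigma a^\intercal\w}\cdot\Pi\big(\Gamma(\sigma a_1),\dots,\Gamma(\sigma a_N)\big)\in\cL.
	\end{equation*}
	Since $\cL$ is a closed subspace, it contains all Taylor coefficients of this field in $\sigma$. Because $\Pi\one=0$, the coefficient of $\sigma^k$ for $k\geq1$ is
	\begin{equation*}
		\frac{(-1)^{k-1}\Gamma'(0)}{(y_0\omega)^k}\,(b^\intercal\w)(a^\intercal\w)^{k-1}\,\Pi a
		+\big\{\text{polynomial tangent field of degree}<k\big\}.
	\end{equation*}
	We argue by induction on $k$, starting from the constants. If $\cL$ contains all polynomial tangent fields of degree less than $k$, then
	\begin{equation}
		\label{e:poly}
		(b^\intercal\w)(a^\intercal\w)^{k-1}\,\Pi a\in\cL\quad\text{for all }a,b.
	\end{equation}
	In particular $(a^\intercal\w)^k\,\Pi a\in\cL$. Differentiate this with respect to $a$ in the direction $b$, and subtract $k$ times \eqref{e:poly}. This leaves $(a^\intercal\w)^k\,\Pi b\in\cL$. The powers $(a^\intercal\w)^k$ span the homogeneous polynomials of degree $k$, which completes the induction.

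	\emph{Case 2: $g\equiv g_0$ on $\Theta$.}
	Then some other balanced train has numbers $(y_1,g_1)$ with $g_1\neq g_0$. Give it to synapse $j$, and give trains from $\Theta$ to the other synapses. Then $\Pi\mathbf{g}=(g_1-g_0)\,\Pi e_j$, and \eqref{e:rational} with $b=\one$ shows that
	\begin{equation*}
		Z_{\mathbf{y}}:=\frac{\Pi e_j}{\mathbf{y}^\intercal\w}\in\cL.
	\end{equation*}
	Here $\mathbf{y}_j=y_1$, while the other coordinates range independently over an interval. Rescaling $\mathbf{y}$ only rescales $Z_{\mathbf{y}}$. So $Z_{\mathbf{y}}\in\cL$ for all $\mathbf{y}$ in a nonempty open subset of $(0,\infty)^N$.

	Apply to $Z_{\mathbf{y}}$ any continuous linear functional that vanishes on $\cL$. The result is analytic in $\mathbf{y}$ and vanishes on an open set, so it vanishes on all of $(0,\infty)^N$. By the Hahn--Banach theorem, $Z_{\mathbf{y}}\in\cL$ for all such $\mathbf{y}$. At $\mathbf{y}=\one$ the denominator is the constant $\omega$. The partial derivatives with respect to $\mathbf{y}$ at that point are therefore, up to nonzero factors, all the monomials in $\w$ times $\Pi e_j$. Since $j$ is arbitrary, $\cL$ contains every polynomial tangent field.
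\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:windows}]
	(a) Write $t_e=s_0+t_*$. On $[s_0,t_e]$ the potential is nondecreasing, and it is strictly increasing once it is positive. So within this interval $M_\w=\vartheta$ only at $T$, and $M_\w>\vartheta$ exactly on $(T,t_e]$. We may therefore differentiate under the integral. Using $W'=-c_1\epsilon$,
	\begin{equation*}
		\frac{\partial R}{\partial\w_j}
		=\sum_{s\in\x_j}\left[c_1\int_T^{t_e}\epsilon(t-s)\,dt+W(t_e-s)\right]
		=\sum_{s\in\x_j}W(T-s)=\Delta_j.
	\end{equation*}

	(b) If $J\neq0$, apply Lemma~\ref{l:jump} with $m=1$, any $q$ and $L$, and a compact neighborhood of $\Omega$ in $\Sigma^\circ$. The patterns are prompt, and $\Pi F_P=\Pi(\mu\one+cG)=cG$ on that neighborhood.

	If $W'$ is not a multiple of $\epsilon$ on $\R\setminus\{0\}$, then Lemmas~\ref{l:cauchy} and~\ref{l:dense} give $G\in\mathcal{C}$. So $G$ lies within $\kappa$ of a finite nonempty sum $\sum_l\pi_l\,\Pi\Delta(\cdot,\x^{(l)})$ with all $\pi_l>0$. Put $c:=1/\sum_l\pi_l$, and give $\x^{(l)}$ probability $c\,\pi_l$.

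	If neither alternative holds, then $W$ is continuous and $W'=-c_1\epsilon$ away from $0$ for some $c_1$. Thus $W$ is matched, contrary to assumption.
\end{proof}

\end{document}
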